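\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\HH}{{\bf H}}
\newcommand{\DD}{{\bf D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{center}
{\bf INDEPENDENCE AT TIES CHARACTERIZES THE GAMMA\\
AND THE MULTIVARIATE NORMAL DISTRIBUTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
{\small\noindent
{\bf Abstract.} Let $\Xb$ be the mean of a random sample of a fixed size $n\ge2$. We prove that a probability density $f$ on $(0,\infty)$ is a gamma density if and only if $\Xb$ has a density proportional to $x^{n-1}f(x)^n$, and that a probability density $f$ on $\R^d$ is normal if and only if $\Xb$ has a density proportional to $f(x)^n$. These equations say that the law of the mean is not changed by conditioning on all observations being equal. Thus, in characterizations of Anosov type, independence of the mean and a homogeneous definite statistic is needed only at the value zero of that statistic. When this is understood as a locally uniform limit, the conclusion holds for every non-degenerate distribution, with no density or moment assumptions. The two conjectures of Lin and Stoyanov, and the two of Hu and Lin, are special cases. The equation on $\R^d$ is solved by proving an analogue for convolutions of the J\"orgens--Calabi--Pogorelov theorem.

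\smallskip
{\bf Key words}: characterization of distributions, gamma distribution, multivariate normal distribution, sample mean, Anosov's theorem, convolution equation, Monge--Amp\`ere equation.

\smallskip
{\bf Mathematics Subject Classification 2020:} 62E10, 60E05, 62H05, 45G10, 35J96
}

\bigskip
{\bf 1. Introduction.} Let $X_1,\ldots,X_n$ be independent observations from a distribution $F$, and let $\Xb$ be their mean. If $F$ is a {\it gamma distribution}, that is, its density is proportional to $x^{a-1}e^{-x/b}$, $x>0$, then $\Xb$ is independent of every scale-invariant statistic. If $F$ is normal, then $\Xb$ is independent of every translation-invariant statistic. Since the work of Geary \cite{Geary} and Lukacs \cite{Lukacs} it has been asked how little of this independence suffices to identify $F$; see \cite[Chapter 4]{KLR}. For the gamma distribution, Lin and Stoyanov \cite{LS}, extending work of Hwang and Hu \cite{HH99,HH00}, gave the following answer.

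\smallskip
{\bf Known result:} {\it Let $n\ge3$, let $F$ have a positive continuous density $f$ on $(0,\infty)$, and let $Z_n$ be a feasible definite statistic of degree $1$, such as the range or Gini's mean difference. If $\Xb$ and $V_n=Z_n/\Xb$ are independent, then $F$ is a gamma distribution.}

\smallskip
They ask whether the assumption on the density can be dropped, and conjecture that it can for the two statistics just named. The parallel theorem and conjectures for the normal law are due to Hu and Lin \cite{HL} and rest on Anosov's theorem \cite{Anosov}. Klebanov \cite{Klebanov} treated independence of the mean and a definite translation-invariant statistic for distributions on the line that have a density.

The proof in \cite{LS} first conditions on $V_n=0$, that is, on a {\it tie} $X_1=\cdots=X_n$. This shows that the density $f_{[n]}$ of $\Xb$ satisfies
\begin{equation}\label{G}
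f_{[n]}(x)=\Lambda\,x^{n-1}f(x)^n,\qquad x>0,
\end{equation}
with a constant $\Lambda>0$; see \cite[(24)]{LS}. The normal counterpart, \cite[(28)]{HL}, is the case $d=1$ of
\begin{equation}\label{N}
f_{[n]}(x)=\Lambda\,f(x)^n,\qquad x\in\R^d.
\end{equation}
In those papers the two relations are intermediate steps. The density is identified from an integro-functional equation in two variables, which expresses independence on a whole interval of values of the statistic.

We show that \eqref{G} alone characterizes the gamma distribution, and that \eqref{N} alone characterizes the normal distribution in every dimension. We also derive both equations from an asymptotic form of independence at ties, without assuming a density. The value zero is special: Section 6 gives a non-gamma law for which independence holds at one positive value of $V_n$.

For $n=2$, equation \eqref{N} has the form $f*f(2x)=\lambda f(x)^2$. Benoist \cite{Benoist} studied it on finite abelian groups and remarked that the only complex $L^2$-solutions on $\R$ known to him are Gaussian. We prove that there are no other nonnegative ones. Equation \eqref{N} is invariant under volume-preserving affine maps and behaves like the Monge--Amp\`ere equation $\det\nabla^2(-\log f)={\rm const}$. Entire convex solutions of the latter are quadratic by the J\"orgens--Calabi--Pogorelov theorem (see \cite{Figalli}, and \cite{KM} for an application to exponential families). That theorem does not apply to \eqref{N} directly. Our comparison with Monge--Amp\`ere solutions on large level sets, and the concluding use of second differences, are modelled on arguments of Caffarelli and Li \cite{CL03,CL04} for differential equations.

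Section 2 contains the definitions and Section 3 the main results. The tools and lemmas are collected in Section 4, and the theorems are proved in Section 5. Section 6 has an example and two conjectures.

\bigskip
{\bf 2. Dispersion statistics and independence at ties.} For a sample in $\R^d$ let $R_n=\max_{i,j}|X_i-X_j|$ be its diameter, which is the range if $d=1$. We call $Z_n=Z(X_1,\ldots,X_n)$ a {\bf\emph{dispersion statistic}} if $Z$ is a Borel function on $(\R^d)^n$ such that

\smallskip
(i) $Z(sx_1+z,\ldots,sx_n+z)=sZ(x_1,\ldots,x_n)$ for all $s>0$ and $z\in\R^d$;

(ii) $c_*R_n\le Z_n\le c^*R_n$ for all samples, with constants $0<c_*\le c^*<\infty$.

\smallskip
A {\it feasible definite statistic} of degree 1 in the sense of \cite{HL,LS} is a nonnegative continuous function of the ordered residuals $X_{(i)}-\Xb$ which is homogeneous of degree 1 and vanishes only at the origin. By compactness it is a dispersion statistic.

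We consider two settings. In the {\it gamma setting}, $F$ is a distribution on $G=(0,\infty)$, $d=1$, and $V_n=Z_n/\Xb$. In the {\it normal setting}, $F$ is a distribution on $G=\R^d$ and $V_n=Z_n$. We call $F$ {\it non-degenerate} if it is not concentrated on an affine hyperplane (a point, if $d=1$). In both settings $\Prob(V_n\le\eps)>0$ for every $\eps>0$, and we put
\[
\pi_\eps(x)=\frac{\Prob(V_n\le\eps\mid\Xb=x)}{\Prob(V_n\le\eps)},\qquad x\in G.
\]
This is the density of the conditional law of $\Xb$ given $V_n\le\eps$ with respect to the law of $\Xb$. Independence of $\Xb$ and $V_n$ means that $\pi_\eps=1$ for all $\eps$.

We say that $\Xb$ and $V_n$ are {\bf\emph{independent at ties}} if, along some sequence $\eps\to0$, suitable versions of $\pi_\eps$ tend to 1 uniformly on compact subsets of $G$. They are {\bf\emph{weakly independent at ties}} if $\pi_\eps(\Xb)\to1$ in probability along such a sequence. By Scheff\'e's lemma, the weaker property says that the conditional law of $\Xb$ tends to the unconditional law in total variation.

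\bigskip
{\bf 3. Main results: Theorems 1, 2 and Corollaries.} The sample size $n\ge2$ is fixed, and $Z_n$ is any dispersion statistic.

\medskip
{\bf Theorem 1.} {\it Let $F$ be a non-degenerate distribution on $(0,\infty)$ and $V_n=Z_n/\Xb$. The following are equivalent:

{\rm(a)} $F$ is a gamma distribution;

{\rm(b)} $\Xb$ and $V_n$ are independent;

{\rm(c)} $\Xb$ and $V_n$ are independent at ties;

{\rm(d)} $F$ has a nonzero absolutely continuous component, and $\Xb$ and $V_n$ are weakly independent at ties;

{\rm(e)} $F$ has a density which satisfies \eqref{G} almost everywhere, for some $\Lambda>0$.}

\medskip
{\bf Theorem 2.} {\it Let $F$ be a non-degenerate distribution on $\R^d$, $d\ge1$, and $V_n=Z_n$. Then {\rm(a)--(e)} are equivalent, with ``normal'' in place of ``gamma'' in {\rm(a)} and with \eqref{N} in place of \eqref{G} in {\rm(e)}.}

\medskip
{\it Remark} 1. The main assertion in each theorem is (e)$\Rightarrow$(a). The density is only assumed to be measurable. Anosov's theorem is not used.

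\medskip
{\bf Corollary 1.} {\it Let $F$ be any non-degenerate distribution on $(0,\infty)$ and let $Z_n$ be a feasible definite statistic of degree $1$. Then $\Xb$ and $Z_n/\Xb$ are independent if and only if $F$ is a gamma distribution.}

\smallskip
This is (a)$\Leftrightarrow$(b) in Theorem 1. It answers the Question in \cite[Section 6]{LS}. The range and Gini's mean difference give Conjectures 1 and 2 of that paper.

\medskip
{\bf Corollary 2.} {\it Let $F$ be any distribution on $\R^d$. Then $\Xb$ and $Z_n$ are independent if and only if $F$ is normal, possibly degenerate.}

\smallskip
Unless $F$ is a point mass, apply Theorem 2 in the affine hull of its support. For $d=1$ we obtain Conjectures 1 and 2 of \cite{HL}. For $d>1$, a single scalar statistic is enough, for example the diameter or the largest eigenvalue of the sample covariance matrix (take its square root as $Z_n$).

\medskip
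{\bf Corollary 3.} {\it Let $f\in L^2(\R^d)$ be nonnegative and nonzero, and let $f*f(2x)=\lambda f(x)^2$ almost everywhere. Then $f$ is a multiple of a normal density.}

\smallskip
Here one only has to show that $f$ is integrable. This is done at the end of Section 5.

\bigskip
{\bf 4. Tools and auxiliary lemmas.} We write $\mu$ and $\nu$ for the laws of $X_1$ and $\Xb$, $B(x,r)$ for an open ball and $|A|$ for Lebesgue measure. The positive constants $c,C$ may change from line to line. Let $\HH=\{y\in(\R^d)^n:y_1+\cdots+y_n=0\}$, with the measure ${\rm d}y=n^d\dd y_1\cdots{\rm d}y_{n-1}$. For any measurable $f\ge0$, extended by zero outside $G$, put
\[
f_{[n]}(x)=n^df^{*n}(nx)=\int_{\HH}\prod_{i=1}^nf(x+y_i)\dd y.
\]
Thus \eqref{G} and \eqref{N} are preserved, with the same $\Lambda$, by the {\it tilts} $f(x)\mapsto Ce^{\theta\cdot x}f(x)$.

Two elementary facts will be used repeatedly. First, an open or relatively closed subset of $G$ which contains the mean of any $n$ of its points is convex. Second, let $Q=\overline B(z,\rho)$ and $x\in Q$. The ball $B_x=B\big(z+\frac n{n-1}(x-z),\frac\rho{n-1}\big)$ has its centre in $\overline B(z,2\rho)$, and
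\begin{equation}\label{return}
nx-x_2-\cdots-x_n\in Q\qquad\mbox{whenever }x_2,\ldots,x_n\in B_x.
\end{equation}

Lemmas 1 and 2 cover both settings. They are the only lemmas needed for Theorem 1. In them $\eps$ is small and belongs to the sequence in (c) or (d).

\medskip
{\bf Lemma 1.} {\it If $F$ is non-degenerate and {\rm(c)} or {\rm(d)} holds, then $p_\eps:=\Prob(V_n\le\eps)\le C\eps^{d(n-1)}$.}

\smallskip
{\it Proof.} Let $Q\subset G$ be compact. There is $K$ such that $R_n\le K\eps$ whenever $V_n\le\eps$ and ${\rm dist}(\Xb,Q)\le1$. Put $m(x)=\mu(B(x,2K\eps))$. Then $\int m=C\eps^d$ and
\begin{equation}\label{ball}
m(x)^n\ge p_\eps\int_{B(x,K\eps)}\pi_\eps\dd\nu,\qquad x\in Q.
\end{equation}

Assume (c). Since $n\ge2$, for small $\eps$ and $x\in Q$ we obtain
\begin{equation}\label{super}
m(x)^n\ge\tfrac12p_\eps\,\nu(B(x,K\eps))\ge\tfrac12p_\eps\,\E\,m(nx-X_2-\cdots-X_n).
\end{equation}
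The first inequality shows that $\supp\nu\subset\supp\mu$, the supports being taken in $G$. Hence $\supp\mu$ is convex. By non-degeneracy it contains a ball $\overline B(z,2\rho)$. Take $Q=\overline B(z,\rho)$. By compactness, $t=\inf_Qm$ and $\eta=\inf_{x\in Q}\mu(B_x)$ are positive, and $\eta$ does not depend on $\eps$. From \eqref{return} and \eqref{super} we get $t^n\ge\frac12p_\eps\eta^{n-1}t$. Since $t|Q|\le C\eps^d$, the claim follows.

Assume (d). There is a set $A$, with $|A|>0$ and a compact neighbourhood $Q\subset G$, on which $\nu$ dominates a positive multiple of Lebesgue measure. For small $\eps$ the set $A_\eps=A\cap\{\pi_\eps\ge\frac12\}$ has measure at least $|A|/2$. Put $\chi(x)=|A_\eps\cap B(x,K\eps)|/|B(x,K\eps)|$. Then $0\le\chi\le1$, $\int\chi=|A_\eps|$, and \eqref{ball} gives $m\ge c(p_\eps\eps^d)^{1/n}\chi$. Integration proves the claim. \qed

\medskip
{\bf Lemma 2.} {\it For non-degenerate $F$, each of {\rm(c)} and {\rm(d)} implies {\rm(e)}.}

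\smallskip
{\it Proof.} Put $Y_i=X_i$, $M=\Xb$ in the normal setting, and $Y_i=\log X_i$, $M=\log\Xb$ in the gamma setting. Let $W=(Y_2-Y_1,\ldots,Y_n-Y_1)$. Then $M=Y_1+s(W)$ with $|s(w)|\le|w|$. Also $\{V_n\le\eps\}=\{W\in{\bf W}_\eps\}$ for a Borel set with $B(0,c\eps)\subset{\bf W}_\eps\subset B(0,C\eps)$.

Let $g_\eps(y)=\Prob(Y_1\in B(y,c'\eps))/|B(y,c'\eps)|$ with a small constant $c'$. By Fubini's theorem and Lemma 1, $\int g_\eps^n\le C\eps^{-d(n-1)}p_\eps\le C$. By weak compactness, $Y_1$ has a density $g\in L^n$. The conditional density of $M$ given $V_n\le\eps$ is therefore
\[
\frac1{p_\eps}\int_{{\bf W}_\eps}g(y-s(w))\prod_{i=2}^ng(y-s(w)+w_i)\dd w.
\]
By H\"older's inequality and the continuity of translations in $L^n$, the integrand tends to $g(y)^n$ in $L^1({\rm d}y)$ as $w\to0$. Hence $p_\eps/|{\bf W}_\eps|\to\int g^n$, and the conditional density tends in $L^1$ to $g^n/\int g^n$. By hypothesis this limit is the density of $M$. That is \eqref{N} in the normal setting. In the gamma setting it is \eqref{G}, because $g(\log x)=xf(x)$. \qed

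\medskip
We turn to equation \eqref{N}. After a dilation we may assume that $\Lambda$ has its standard normal value,
\[
\Lambda=\int_{\HH}\exp\Big(-\frac12\sum_i|y_i|^2\Big)\dd y.
\]
Let $\cS$ be the class of probability densities solving \eqref{N} with this $\Lambda$. It is invariant under volume-preserving affine maps and under normalized integrable tilts. With $\alpha^{n-1}=n^d/\Lambda$, the equation reads
\begin{equation}\label{N1}
f(x)^n=\alpha^{n-1}f^{*n}(nx)=\alpha^{n-1}\,\E f(nx-X_2-\cdots-X_n).
\end{equation}
Lemmas 3--6 will show that $f$ is within a bounded factor of a log-concave function.

\medskip
{\bf Lemma 3.} {\it Let $f\in\cS$.

{\rm(i)} $f$ has a continuous version vanishing at infinity, which we use from now on. The set $\Omega=\{f>0\}$ is convex, and $\Lambda^{-1/(n-1)}\le\max f\le\alpha$.

{\rm(ii)} If $f\ge\kappa>0$ on $B(0,\kappa)$, then $f(x)\le Ce^{-c|x|}$, where $c,C$ depend only on $\kappa,n,d$. In particular, every $f\in\cS$ decays exponentially.

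{\rm(iii)} Every bounded tilt of $f$ is integrable.}

\smallskip
{\it Proof.} (i) Young's inequality and \eqref{N1} give $\|f\|_{np}^n\le\alpha^{n-1}\|f\|_p$. Iterating from $p=1$, we get $\|f\|_\infty\le\alpha$. So $f^{*n}$ is a convolution of two $L^2$ functions, hence continuous and vanishing at infinity. By \eqref{N} the open set $\Omega$ is closed under means of $n$ points. The lower bound for $\max f$ follows from $\Lambda\int f^n=1$.

(ii) We have $f^{*(n-1)}\ge c$ on $B(0,(n+1)\rho)$, where $\rho=\kappa/(2n+2)$. Let $m(x)=\int_{B(x,\rho)}f$. By \eqref{N1}, $f^n\ge c\,m(nx)$ on $B(x,\rho)$. Hence, for some $K=K(\kappa,n,d)$,
\begin{equation}\label{tail}
Km(nx)\le(Km(x))^n,\qquad x\in\R^d.
\end{equation}
If $Km(x)>1/e$, then $Km(x/n^k)>1/e$ for all $k\ge0$. At most $eK$ of the balls $B(x/n^k,\rho)$ can then be disjoint, so $|x|\le R=R(\kappa,n,d)$. Now \eqref{tail} gives $Km(x)\le\exp(-n^k)$ for $|x|>n^kR$. Thus $\int e^{\theta\cdot x}f\le C$ for $|\theta|\le c$. By (i) applied to these tilts, $e^{\theta\cdot x}f(x)\le\alpha C$.

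(iii) Let $e^{\theta\cdot x}f\le C$. For $0<s<1$, the functions $e^{s\theta\cdot x}f\le C^sf^{1-s}$ are integrable by (ii) and are uniformly bounded. By the lower bound in (i), their integrals are uniformly bounded. Apply Fatou's lemma. \qed

\medskip
{\bf Lemma 4.} {\it Let $f_j\in\cS$ and let $T_j$ be invertible affine maps. Suppose that the images $\lambda_j$ of the measures $f_j\dd x$ under $T_j$ converge vaguely to $\lambda$. Then $\supp\lambda$ is convex, and every interior point $z$ of it is the centre of a closed ball $Q$ with $\liminf_j\min_Qf_j\circ T_j^{-1}>0$.}

\smallskip
{\it Proof.} By \eqref{N} and Lemma 3(i), $f_{[n]}\le n^df$ for $f\in\cS$. So if $\bar z$ is the mean of $z_1,\ldots,z_n$, then $\lambda_j(B(\bar z,r))\ge n^{-d}\prod_i\lambda_j(B(z_i,r))$. It follows that $\supp\lambda$ is closed under means, hence convex.

Let $\overline B(z,2\rho)\subset\supp\lambda$ and $Q=\overline B(z,\rho)$. By compactness there is $\eta>0$ such that, for large $j$, every ball of radius $\rho/n$ centred in $\overline B(z,2\rho)$ has $\lambda_j$-measure at least $\eta$. The convex set $T_j\{f_j>0\}$ meets all these balls, so by separation it contains $Q$. Hence $t_j=\min_Qf_j\circ T_j^{-1}>0$. Affine maps commute with the combination in \eqref{return}, so \eqref{N1} gives $t_j^n\ge(\alpha\eta)^{n-1}t_j$. Thus $t_j\ge\alpha\eta$. \qed

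\medskip
{\bf Lemma 5.} {\it Every sequence in $\cS$ has a subsequence which becomes tight after suitable volume-preserving affine changes of variables.}

\smallskip
{\it Proof.} Let $f\in\cS$. The law of $(X_1,\ldots,X_{n-1},\Xb)$ has a density $\varrho$ with respect to $\mu^n$, and $\varrho(x_1,\ldots,x_{n-1},x)\le n^d\alpha/f(x)$. Consequently
\[
\int\varrho^2\dd\mu^n\le n^d\alpha\,\E\frac1{f(\Xb)}=n^d\alpha\Lambda\int f^{n-1}\le n^{2d}.
\]
Consider lists of $N=n(d+1)$ points of $\R^d$. A {\it move} replaces one entry by the mean of itself and $n-1$ other entries, in prescribed positions. By the Cauchy--Schwarz inequality, $\mu^N(\Psi^{-1}A)\le n^d\mu^N(A)^{1/2}$ for each move $\Psi$ and each Borel set $A$. Hence, for a composition $\Psi$ of $k$ moves,
\begin{equation}\label{moves}
\mu^N(\Psi^{-1}A)\le n^{2d}\,\mu^N(A)^{2^{-k}}.
\end{equation}

Let $e_0=0$ and let $e_1,\ldots,e_d$ be the standard basis. Fix $r>0$ such that no hyperplane meets all the balls $\overline B(e_i,r)$. Split the list into $d+1$ blocks of $n$ entries, and denote the first two entries of block $i$ by $x_i,x_i'$, $0\le i\le d$. If $x_0,\ldots,x_d$ are affinely independent, let $T$ be the affine map with $Tx_i=e_i$. Let $A$ be the set of lists for which $T$ is defined and $|Tx_i'-e_i|\le r$ for all $i$.

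In each block, replace the entries other than the first, one after another, by the current mean of the block. After $l$ such sweeps, every entry of block $i$ is a convex combination of the original entries with weight at least $1-(1-1/n)^l$ on $x_i$. Fix $l$ with $2\sqrt d\,(1-1/n)^l\le r$, and let $\Psi$ be the resulting composition of moves.

By symmetry, with $\mu^N$-probability at least $\binom N{d+1}^{-1}$ the points $x_0,\ldots,x_d$ span a simplex of largest volume among those with vertices in the list. This volume is a.s.\ positive. By Cramer's rule, $T$ then maps the whole list into $[-1,1]^d$, so the list belongs to $\Psi^{-1}A$. By \eqref{moves}, $\mu^N(A)\ge c=c(n,d)$. Fubini's theorem now provides an invertible affine map $T$ with
\begin{equation}\label{frame}
\mu\big(T^{-1}\overline B(e_i,r)\big)\ge c,\qquad 0\le i\le d.
\end{equation}

Given $f_j\in\cS$, choose such maps $T_j$ and pass to a subsequence along which the image measures converge vaguely. By \eqref{frame} the support of the limit lies in no hyperplane. By Lemma 4, for large $j$ the $f_j$ are uniformly bounded below on the ellipsoids $T_j^{-1}Q$, for some ball $Q$. The volumes of these ellipsoids are bounded below, by \eqref{frame} and $f_j\le\alpha$. Map them, preserving volume, onto balls centred at the origin, and apply Lemma 3(ii). \qed

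\medskip
For $f\in\cS$ let $\phi=-\log f$, and let $v$ be the greatest convex minorant of $\phi$ on $\Omega$. Both are set equal to $+\infty$ outside $\Omega$. In the rest of this section, constants depend only on $n$ and $d$.

\medskip
{\bf Lemma 6.} {\it There is $C_0>0$ such that $v\le\phi\le v+C_0$ for all $f\in\cS$.}

\smallskip
{\it Proof.} Let $x\in\Omega$ and let $\theta$ be a subgradient of $v$ at $x$. The tilt of $f$ by $\theta$ is bounded, hence integrable, and tilting does not change $\phi-v$. So we may assume that $v(x)=\min v=\min\phi$. It then suffices to show that $f(x)\ge c$.

Every half-space $P=\{y:e\cdot(y-x)\ge0\}$ contains a maximum point of $f$. Otherwise the continuity and exponential decay of $f$ would give $\phi(y)\ge\min\phi+\eps(e\cdot(y-x)+\eps)$ for all $y$ and some $\eps>0$, and so $v(x)>\min\phi$. If $n$ points have their mean in $P$, at least one of them lies in $P$. Evaluating \eqref{N} at the maximum point, we get $\Lambda(\max f)^n\le n^{d+1}\alpha\,\mu(P)$. Thus $\mu(P)\ge\delta_0=\delta_0(n,d)>0$ for all such $P$.

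Suppose that $f_j(x_j)\to0$ for a sequence of pairs $(f_j,x_j)$ with this last property. By Lemma 5 we may assume that $f_j\dd x$ converges weakly to a probability measure $\lambda$, which has a density bounded by $\alpha$. By tightness the $x_j$ are bounded, and we may assume $x_j\to z$. Every half-space with $z$ on its boundary has $\lambda$-measure at least $\delta_0$, while hyperplanes have measure zero. So $z$ is an interior point of the convex set $\supp\lambda$, which contradicts Lemma 4. \qed

\medskip
Next we recall classical facts on the Monge--Amp\`ere equation, due to Aleksandrov, Calabi, Pogorelov, Cheng and Yau. See \cite[Chapters 2--3]{Figalli} and \cite[Section 2]{DF}. Part (ii) is \cite[Theorem 2.12]{DF} after rescaling. Call an open convex set $\DD$ {\it normalized} if $B(0,1)\subset\DD\subset B(0,d)$. By John's lemma, every nonempty bounded open convex set is an affine image of a normalized one.

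\medskip
{\bf Theorem A.} {\it {\rm(i)} For normalized $\DD$ there is a unique convex $u\in C(\overline\DD)\cap C^\infty(\DD)$ with $\det\nabla^2u=1$ in $\DD$ and $u=0$ on $\partial\DD$. It satisfies
\[
\tfrac12(|z|^2-d^2)\le u(z)\le\tfrac12(|z|^2-1),\qquad|u(z)|\le C\,{\rm dist}(z,\partial\DD)^{1/d},
\]
and $|\nabla^3u|\le C$ on $\{u\le-1/2\}$.

{\rm(ii)} If a convex solution $u$ of $\det\nabla^2u=1$ is smooth on the closure of a bounded convex domain and vanishes on its boundary, then $|u|\,|\nabla^2u|\le C(1+\|\nabla u\|_\infty^2+\|u\|_\infty)$ there.

The constants depend only on $d$.}

\medskip
We need the following standard consequence.

\medskip
{\bf Lemma 7.} {\it There is $q=q(d)\ge1$ such that, for $u$ as in Theorem {\rm A(i)}, the following holds. If $0<\delta\le1/2$ and $u(z)\le-\delta$, then $B(z,\delta^q)\subset\DD$, and on this ball $\delta^qI\le\nabla^2u\le\delta^{-q}I$ and $|\nabla^3u|\le\delta^{-q}$.}

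\smallskip
{\it Proof.} The set $\{u\le-\delta/8\}$ has distance at least $c\delta^d$ from $\partial\DD$, so $|\nabla u|\le C\delta^{-d}$ on it. Theorem A(ii), applied to $u+\delta/8$, bounds $\nabla^2u$ from above by a power of $1/\delta$ on $\{u\le-\delta/4\}$. The equation gives a similar lower bound.

Let $u(z')\le-\delta/2$, and let $\ell$ be the tangent affine function at $z'$. The Hessian bounds hold on $B(z',c\delta^{d+1})$. So for a suitable power $s$ of $\delta$, the set $\{u<\ell+s\}$ lies in this ball and contains a ball whose radius is a power of $\delta$. Write this set as $T\DD'$ with $\DD'$ normalized and $T$ affine. Then $|\det T|^{-2/d}(u-\ell-s)\circ T$ is the solution from Theorem A(i) on $\DD'$. Its minimum, at most $-1/2$, is attained at $T^{-1}z'$, so its third derivatives there are bounded. Scaling back bounds $|\nabla^3u(z')|$ by a power of $1/\delta$. Finally, $B(z,c\delta^{d+1})\subset\{u\le-\delta/2\}$. \qed

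\medskip
In the next two lemmas $f\in\cS$, and we subtract the same constant from $\phi$ and $v$ so that $\min v=0$. By Lemmas 3 and 6, the open convex set $S_t=\{v<t\}$ has compact closure in $\Omega$ for $t>0$. Let $u_t$ be the convex solution of $\det\nabla^2u_t=1$ in $S_t$ with $u_t=t$ on $\partial S_t$.

\medskip
{\bf Lemma 8.} {\it There are $\beta\in(0,1/2)$ and $t_0$ such that, for $t\ge t_0$, we have $ct^{d/2}\le|S_t|\le Ct^{d/2}$ and $|v-u_t|\le Ct^{1-\beta}$ on $S_t$.}

\smallskip
{\it Proof.} Equation \eqref{N} says that for all $x\in\Omega$ and $p\in\R^d$,
\begin{equation}\label{N2}
\frac1\Lambda\int_{\HH}\exp\Big(-\sum_ig(y_i)\Big)\dd y=1,\qquad\mbox{where }g(y)=\phi(x+y)-\phi(x)-p\cdot y.
\end{equation}
If $g(y)$ is replaced by $\frac12y\cdot Ay$ with $A$ positive definite, the left side becomes $(\det A)^{-(n-1)/2}$. After a volume-preserving affine map we may assume that $S_t=r\DD$ with $\DD$ normalized. Let $v(x_*)=0$.

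{\it Step 1: $t\le C(1+r)^2$.} Put $R=dr+1$. For a constant $K$, define a convex function by $b(x)=K|x|^2$ if $|x|\le R$ and $b(x)=K(2R|x|-R^2)$ otherwise. Outside $S_t$, convexity gives $v(x)\ge t\max\{1,|x-x_*|/(2R)\}$, whence $b\le6KR^2v/t$. Suppose $t\ge12KR^2+4C_0$. Then $\phi-b\ge t/2>C_0$ outside $S_t$, while $(\phi-b)(x_*)\le C_0$. So $\phi-b$ has a global minimum at some $x\in S_t$. With $p=\nabla b(x)$ we get $g(y)\ge K\min\{|y|^2,|y|\}$ for all $y$. This contradicts \eqref{N2} if $K=K(n,d)$ is large. In particular, we may assume from now on that $r$ is large.

{\it Step 2: test functions.} Put $\rho=r^{1/5}$ and $\Phi(z)=(\phi(rz)-t)/r^2$. Let $z_0\in\DD$, and let $W$ be smooth on $\overline B(z_0,\rho/r)$, with $|\nabla^3W|\le\rho$ there and $A=\nabla^2W(z_0)\ge\rho^{-1/2}I$. We claim:
\begin{equation}\label{test}
\begin{array}{l}
\det A\ge1-C/\rho\quad\mbox{if $\Phi-W$ attains its maximum over this ball at $z_0$,}\\[2pt]
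\det A\le1+C/\rho\quad\mbox{if $\Phi-W$ attains its minimum over this ball at $z_0$.}
\end{array}
\end{equation}
Take $x=rz_0$ and $p=r\nabla W(z_0)$ in \eqref{N2}. In the first case, Taylor's formula gives $g(y)\le\frac12y\cdot Ay+1/\rho$ for $|y|\le\rho$. Under the normal law on $\HH$ with density proportional to $\exp(-\frac12\sum y_i\cdot Ay_i)$, the event $\max|y_i|>\rho$ has probability at most $C\rho^{-3/2}$, by Chebyshev's inequality. Hence
\[
1\ge e^{-n/\rho}(1-C\rho^{-3/2})(\det A)^{-(n-1)/2}.
\]
In the second case, $g(y)\ge\frac12y\cdot Ay-1/\rho$ for $|y|\le\rho$. In particular $g\ge\frac12\rho^{3/2}-1$ on $|y|=\rho$. By Lemma 6, $g$ is within $C_0$ of a convex function vanishing at 0. So $g(y)\ge|y|$ for $|y|\ge\rho$, and $g\ge-1$ everywhere. The region $\max|y_i|>\rho$ therefore contributes at most $C/\rho$ to \eqref{N2}, and
\[
1\le e^{n/\rho}(\det A)^{-(n-1)/2}+C/\rho.
\]
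This proves \eqref{test}.

{\it Step 3: comparison.} Let $u$ be the solution on $\DD$ from Theorem A, so that $u_t(x)=t+r^2u(x/r)$. Put $\delta=r^{-1/(20q)}$, and note that $\delta\rho\to\infty$ as $r\to\infty$.

Take first $W=(1-\delta)u$. On $\overline\DD$ we have $\Phi\le C_0/r^2\le\delta$. If the maximum of $\Phi-W$ on $\overline\DD$ exceeded $2\delta$, it would be attained at a point $z_0$ with $u(z_0)\le-\delta$. By Lemma 7, Step 2 would apply at $z_0$, and $\det\nabla^2W=(1-\delta)^d$ would contradict \eqref{test}. Thus $\Phi\le u+C\delta$ on $\DD$.

Now take $W(z)=(1+\delta)^3u(z/(1+\delta))$ on $(1+\delta)\overline\DD$. Outside $\DD$ we have $\Phi\ge0\ge W$. If $\Phi-W$ were negative somewhere, it would attain its minimum at some $z_0\in\DD$. By convexity, $u(z_0/(1+\delta))\le\delta u(0)/(1+\delta)\le-\delta/4$. Again Step 2 would apply, and $\det\nabla^2W=(1+\delta)^d$ would contradict \eqref{test}. Thus $\Phi\ge W$ on $\DD$.

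Convexity and the boundary estimate in Theorem A(i) imply $|u(z)-u(z')|\le C|z-z'|^{1/d}$. Altogether, $|\Phi-u|\le C\delta^{1/d}$ on $\DD$. Comparing the minima of $\Phi$ and $u$ gives $c\le t/r^2\le C$. The lemma follows with $\beta=1/(40qd)$. \qed

\medskip
{\bf Lemma 9.} {\it Suppose that $v(0)=\min v=0$. Then $\Omega=\R^d$, and there is a positive definite matrix $A$ with $\det A=1$ such that}
\[
|\phi(x)-\tfrac12x\cdot Ax|\le C(1+x\cdot Ax)^{1-\beta/4},\qquad x\in\R^d.
\]

{\it Proof.} We enlarge $t_0$ when necessary. Put $A_t=\nabla^2u_t(0)$ and $|x|_t^2=x\cdot A_tx$. By Lemma 8, $|u_t(0)|\le Ct^{1-\beta}\le t/2$. So after normalizing $S_t$, Lemma 7 applies at the image of the origin with a fixed $\delta$. It follows that
\[
\{|x|_t\le c\sqrt t\}\subset S_t\subset\{|x|_t\le C\sqrt t\},
\]
and that on the smaller ellipsoid the third derivatives of $u_t$, measured in the norm $|\cdot|_t$, are at most $Ct^{-1/2}$. By Taylor's formula and Lemma 8,
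\begin{equation}\label{Taylor}
\big|v(x)-\nabla u_t(0)\cdot x-\tfrac12|x|_t^2\big|\le C\big(t^{1-\beta}+t^{-1/2}|x|_t^3\big),\qquad|x|_t\le c\sqrt t.
\end{equation}
Since $S_t\subset S_{2t}\subset2S_t$, the norms $|\cdot|_t$ and $|\cdot|_{2t}$ are uniformly equivalent. If $|x|_t=t^{1/2-\beta/3}$, then by \eqref{Taylor} both $|x|_t^2$ and $|x|_{2t}^2$ are within $Ct^{1-\beta}$ of $v(x)+v(-x)$. Hence
\[
(1-Ct^{-\beta/3})A_t\le A_{2t}\le(1+Ct^{-\beta/3})A_t.
\]
Along $t=2^kt_0$ these errors are summable, so $A_t$ converges to a positive definite $A$ of determinant 1. Choose linear coordinates in which $A=I$. Then $|A_t-I|\le Ct^{-\beta/3}$.

Since $v\ge0$, applying \eqref{Taylor} to a vector of length $t^{(1-\beta)/2}$ opposite to $\nabla u_t(0)$ gives $|\nabla u_t(0)|\le Ct^{(1-\beta)/2}$. For large $|x|$, choose $t=2^kt_0$ of order $|x|^{2+\beta}$. Then \eqref{Taylor} applies and yields
\[
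\big|v(x)-\tfrac12|x|^2\big|\le C\big(t^{1-\beta}+t^{(1-\beta)/2}|x|+t^{-\beta/3}|x|^2+t^{-1/2}|x|^3\big)\le C|x|^{2-\beta/2}.
\]
For the remaining $x$ we have $0\le v\le C$ by convexity. Lemma 6 completes the proof. \qed

\bigskip
{\bf 5. Proofs of Theorems 1 and 2.} In both theorems, (a)$\Rightarrow$(b) is the classical property recalled in the Introduction. Clearly (b) implies (c), and (a) together with (b) implies (d). By Lemma 2, it remains to prove (e)$\Rightarrow$(a).

\medskip
{\it Proof of Theorem} 1. Put $h(x)=xf(x)$ and $\alpha^{n-1}=n/\Lambda$. By symmetry, $sf^{*n}(s)=n(h*f^{*(n-1)})(s)$. So \eqref{G} is equivalent to
\begin{equation}\label{G1}
h(x)^n=\alpha^{n-1}\int h(nx-x_2-\cdots-x_n)\prod_{i=2}^nf(x_i)\dd x_i.
\end{equation}

{\it Step 1. Boundedness.} Let $N_p=\sup_{R>0}(R^{-1}\int_0^Rh^p)^{1/p}$. Then $N_1\le1$, and Jensen's inequality in \eqref{G1} gives $N_{np}^n\le\alpha^{n-1}N_p$. Iterating, we find $h\le\alpha$ a.e. The right side of \eqref{G1} is then continuous. So we may assume that $h$ is continuous and that \eqref{G} holds for every $x>0$. The open set $\{f>0\}$ is closed under means, hence is an interval.

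{\it Step 2. The critical tilt.} Let $L(s)=\int e^{-sx}f(x)\dd x$ and $s_0=\inf\{s:L(s)<\infty\}$. For $s>s_0$, the probability density $f_s=e^{-sx}f/L(s)$ solves \eqref{G}, so $f_s(x)\le\alpha/x$. Let $m(s)$ be its mean. For a small $\eta=\eta(\alpha)\in(0,1)$, the density $f_s$ gives mass at most $1/2$ to $[(1-\eta)m,(1+\eta)m]$. Its variance $-m'(s)$ is therefore at least $m(s)^2/K$, where $K=2/\eta^2$. That is, $(1/m)'\ge1/K$. Since $1/m>0$, we conclude that $s_0>-\infty$ and $m(s)\le K/(s-s_0)$.

Replace $f$ by $e^{-s_0x}f$, and redefine $h$ and $L$ accordingly. The new $f$ solves \eqref{G} but need not be integrable, and now $s_0=0$. We have to show that it is a multiple of a power of $x$.

Put $H(x)=\int_0^xf$. From $-L'/L\le K/s$ we get $L(s/t)\le t^KL(s)$ for $t\ge1$. Markov's inequality for $f_s$ gives $L(s)\le2H(2K/s)$. Also $H(x)\le eL(1/x)$ and $h(x)\le e\alpha L(1/x)$. Therefore
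\begin{equation}\label{G2}
h(x)\le CH(x),\qquad0<H(x)\le H(tx)\le Ct^KH(x),\qquad x>0,\ t\ge1.
\end{equation}
The interval $\{f>0\}$ has left endpoint 0 because $H>0$, and it is unbounded because $s_0$ is finite. Thus $f>0$ on $(0,\infty)$.

{\it Step 3. The lower bound $h\ge\alpha H$.} We first find a sequence $R\to\infty$ along which
\begin{equation}\label{G3}
\inf_{[2,R]}f\ge e^{-o(R)}.
\end{equation}
Since $L(s)=\infty$ for $s<0$, we have $\int_y^{y+1}f\ge e^{-o(y)}$ along some sequence $y\to\infty$. Put $R=y/n+2$. The function $f^{*(n-1)}$ is bounded below on $[1,3n]$, so \eqref{G} gives $f\ge e^{-o(R)}$ on $(R-1,R+1)$. Hence $f\ge b_0=e^{-o(R)}$ on the open intervals of radius 1 centred at 2 and at $R$.

Suppose that $f\ge b_k$ on the open intervals of radius $r_k=(3/4)^k$ centred at the points of the grid dividing $[2,R]$ into $n^k$ equal parts. Each point $z$ of the next grid is the mean of $n$ points $z_i$ of this one. Let $|x-z|<r_{k+1}$. For $\zeta\in\HH$ with $\max|\zeta_i|<r_k/4$, the points $z_i+(x-z)+\zeta_i$ have mean $x$, and $f\ge b_k$ at each of them. By \eqref{G}, $f(x)^n\ge c(r_k/R)^{n-1}b_k^n$. So we may take $b_{k+1}=c(r_k/R)b_k$. After $k=O(\log R)$ steps the intervals cover $[2,R]$, and $b_k\ge b_0\exp(-C\log^2R)$. This proves \eqref{G3}.

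Fix $x_0>0$ and $\eps>0$. By \eqref{G3}, for large $R$ in our sequence, the minimum $t>0$ of $e^{\eps x}h(x)$ on $[x_0,R]$ is attained at a point $x\le R/n$. Apply \eqref{G1} at this point to the tilted solution $e^{\eps x}f$, and keep only the region $x_2,\ldots,x_n\le x_0$. There $nx-x_2-\cdots-x_n\in[x_0,R]$, so $t^n\ge\alpha^{n-1}tH(x_0)^{n-1}$. Thus $e^{\eps x_0}h(x_0)\ge t\ge\alpha H(x_0)$. Let $\eps\to0$.

{\it Step 4. Comparison with a power.} Let $\Delta=\{t\in(0,\infty)^n:\sum t_i=n\}$, with the measure obtained by translating that of $\HH$. Equation \eqref{G} reads $\int_\Delta\prod f(xt_i)\dd t=\Lambda f(x)^n$. The integral
\[
\int_\Delta\prod_it_i^{a-1}\dd t=\frac{n^{na}\,\Gamma(a)^n}{\Gamma(na)}
\]
tends to $\infty$ as $a\to0$ and to 0 as $a\to\infty$. Choose $a>0$ for which it equals $\Lambda$, and let $(T_1,\ldots,T_n)$ have the density $\Lambda^{-1}\prod t_i^{a-1}$ on $\Delta$. The continuous function $w(x)=\log(h(x)/x^a)$ satisfies
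\begin{equation}\label{G4}
e^{nw(x)}=\E\exp\sum_{i=1}^nw(xT_i),\qquad x>0.
\end{equation}
By \eqref{G2} and Step 3,
\begin{equation}\label{G5}
|w(x)-w(y)|\le C(1+|\log(x/y)|),\qquad x,y>0.
\end{equation}

Jensen's inequality in \eqref{G4} gives $w(x)\ge\E w(xT_1)$. Let $\xi_k$ be the product of $x$ and $k$ independent copies of $T_1$. Then $w(\xi_k)$ is a supermartingale, and by \eqref{G5} its absolute increments have bounded conditional means. Since $\E T_1=1$, we have $\E\log T_1<0$. So for $0<y\le x$ the stopping time $\tau=\min\{k:\xi_k<y\}$ has finite mean, and optional stopping gives $w(x)\ge\E w(\xi_\tau)$.

The density of $T_1$ is proportional to $t^{a-1}(n-t)^{(n-1)a-1}$ on $(0,n)$, hence comparable to $t^{a-1}$ on $(0,1]$. Conditioning on $\tau$ and $\xi_{\tau-1}$, we see that $\xi_\tau/y$ has a density at most $Ct^{a-1}$ on $(0,1)$, with $C$ independent of $x$ and $y$. Therefore
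\begin{equation}\label{G6}
w(x)\ge w(y)-C\int_0^1|w(ty)-w(y)|\,t^{a-1}\dd t,\qquad0<y\le x.
\end{equation}
The integral is bounded, by \eqref{G5}. So $M=\limsup_{y\to0}w(y)<\infty$.

{\it Step 5. The function $w$ is constant.} Suppose that $w>M$ somewhere. By \eqref{G5}, for small $\eps>0$ the function $w(x)-\eps x$ has a global maximum greater than $M$, at some point $x_1$. This function also satisfies \eqref{G4}, because $\sum T_i=n$. Hence it equals its maximum on all of $(0,nx_1)$, which contradicts the definition of $M$. Thus $w\le M$, and $M$ is finite.

Choose $y_j\to0$ with $w(y_j)\to M$. By \eqref{G4}, $\E\exp\sum_i(w(y_jT_i)-M)\to1$. All terms in the sum are nonpositive, so $w(y_jT_1)\to M$ in probability. By \eqref{G5} and dominated convergence, the integral in \eqref{G6} tends to zero along $y_j$. Thus $w\ge M$ as well.

We have shown that $w$ is constant. The original density is therefore a multiple of $x^{a-1}e^{s_0x}$, with the original value of $s_0$. Being integrable, it is a gamma density. \qed

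\medskip
{\it Proof of Theorem} 2. We may assume that $f\in\cS$. By Lemma 9, after a volume-preserving affine map, $f>0$ everywhere and $\phi(x)/|x|^2\to1/2$ as $|x|\to\infty$. Put $w(x)=\frac12|x|^2+\log f(x)$. We have to show that $w$ is affine.

For any $x$, take a subgradient $\theta$ of $v$ at $x$ and apply Lemma 9 to the density proportional to $y\mapsto e^{\theta\cdot y}f(x+y)$. The resulting matrix is again $I$, since it is determined by the growth at infinity. Hence there are vectors $p_x$ such that
\begin{equation}\label{W}
|w(x+y)-w(x)-p_x\cdot y|\le C(1+|y|)^{2-\beta/2}\qquad\mbox{for all }x,y\in\R^d,
\end{equation}
with $C$ independent of $x$. By \eqref{N}, the function
\begin{equation}\label{kernel}
k_x(y)=\frac{\prod_if(x+y_i)}{\Lambda f(x)^n}=\frac1\Lambda\exp\Big(-\frac12\sum_i|y_i|^2+\sum_i[w(x+y_i)-w(x)]\Big)
\end{equation}
is a probability density on $\HH$. By \eqref{W} it is bounded below on bounded sets, uniformly in $x$.

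Fix $z\in\R^d$ and let $\psi(x)=w(x+z)+w(x-z)-2w(x)$. This function is bounded, by \eqref{W}. The Cauchy--Schwarz inequality gives
\[
\int_{\HH}\exp\Big(\frac12\sum_i[\psi(x+y_i)-\psi(x)]\Big)k_x(y)\dd y=\int_{\HH}\sqrt{k_{x+z}\,k_{x-z}}\dd y\le1.
\]
By Jensen's inequality and symmetry, $\int\psi(x+y_1)k_x(y)\dd y\le\psi(x)$. Put $m=\inf\psi$. The lower bound for $k_x$ shows that, for each $R>0$,
\[
\int_{B(x,R)}(\psi-m)\le C_R\,(\psi(x)-m),\qquad x\in\R^d.
\]
Choose $x_j$ with $\psi(x_j)\to m$. For an integer $l\ge1$, average the identity
\[
w(x+lz)+w(x-lz)-2w(x)=\sum_{|i|<l}(l-|i|)\,\psi(x+iz)
\]
over $x\in B(x_j,1)$, and let $j\to\infty$. The right side tends to $l^2m$. By \eqref{W}, the left side is at most $C(1+l|z|)^{2-\beta/2}$ in absolute value. Letting $l\to\infty$, we get $m=0$.

So all second differences of the continuous function $w$ are nonnegative, and $w$ is convex. The last sum in \eqref{kernel} is then nonnegative. Both $k_x$ and $\Lambda^{-1}\exp(-\frac12\sum|y_i|^2)$ have integral 1, so this sum vanishes for all $x$ and all $y\in\HH$. Hence $w$ is affine and $f$ is a normal density. \qed

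\medskip
{\it Proof of Corollary} 3. Necessarily $\lambda>0$. Since $f\in L^2$, the equation shows that $f$ has a continuous version vanishing at infinity. Translate so that $f(0)>0$. The derivation of \eqref{tail} did not use integrability, so \eqref{tail} holds with $n=2$ and some $K$. As $m(x)\to0$ at infinity, it forces $m$ to decay exponentially. Thus $f$ is integrable, and Theorem 2 applies to $f/\int f$. \qed

\bigskip
{\bf 6. Final comments and two conjectures.} In Theorem 1, the value $V_n=0$ cannot be replaced by an arbitrary positive value. Take $n=2$, $V_2=R_2/\overline X_2$ and the Lindley density $f(x)=\frac12(1+x)e^{-x}$. The joint density of $(\overline X_2,V_2)$ at $(x,v)$ and the density of $\overline X_2$ are, respectively,
\[
\frac12\,xe^{-2x}\Big((1+x)^2-\frac{x^2v^2}4\Big)\quad\mbox{and}\quad xe^{-2x}\Big((1+x)^2-\frac{x^2}3\Big),\qquad x>0,\ 0<v<2.
\]
So the conditional density of $\overline X_2$ given $V_2=2/\sqrt3$ equals its unconditional density, although $f$ is not a gamma density.

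For distributions with no absolutely continuous component, our theorems require the locally uniform convergence in (c). It is used only in Lemma 1. We expect, but have not proved, that convergence in total variation is enough.

\smallskip
{\bf Conjecture 1.} {\it In condition {\rm(d)} of Theorems $1$ and $2$, the assumption of an absolutely continuous component can be omitted.}

\smallskip
The weights $1$ and $x^{n-1}$ in \eqref{N} and \eqref{G} are, up to constants, the variance functions of the normal and gamma families raised to the power $(n-1)/2$. The inverse Gaussian densities satisfy the corresponding equation for the variance function $x^3$, and so do the L\'evy densities, which are their limiting tilts.

\smallskip
{\bf Conjecture 2.} {\it If a probability density $f$ on $(0,\infty)$ satisfies $f_{[n]}(x)=\Lambda x^{3(n-1)/2}f(x)^n$ almost everywhere for some $n\ge2$, then $f$ is an inverse Gaussian or a L\'evy density.}

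\renewcommand{\refname}{\normalsize\normalfont\centerline{REFERENCES}}
\end{document}
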